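\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Globally Convergent Training of a Class of Feedforward Neural Networks by Feedback Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of a bias-free two-layer ReLU network with unit output weights and a non-singular $n\times n$ weight matrix are locally observable. However, the known persistently exciting inputs are computed from the unknown weights, and they lead to local guarantees only. In this paper, we compute the inputs from the current estimate, such that its pre-activations are independent Laplace variables. We show that this feedback makes least-squares training of this class globally convergent, without additional hidden nodes. For noise-free outputs, a Gauss--Newton recursion with a scalar rescaling and a sign readout recovers the weights, up to the order of the nodes, almost surely and exponentially fast from every non-singular initial estimate. The step size depends only on $n$. The expected transient is polynomial in $n$ and logarithmic in the scale and the condition number of the initial mismatch, whereas every method without feedback needs a number of inputs linear in the condition number. For backpropagation and a multiplicative extended Kalman filter, we obtain high-probability error bounds under bounded i.i.d.\ noise, with step sizes that depend on the initial mismatch and the gain.
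\end{abstract}

\section{INTRODUCTION}

The weights of a feedforward neural network (FNN) can be regarded as the constant state of a dynamic system. Training then becomes a state estimation problem, to which the extended Kalman filter (EKF) \cite{singhal,bemporad} or moving horizon estimation (MHE) \cite{bonassi} can be applied. Yang, Lopez, and M\"uller \cite{ylm1} studied the observability that such methods presuppose. For two-layer networks with rectified linear units (ReLUs) and unit output weights, they proved that every non-singular square weight matrix $W$ is locally observable, and that inputs of the form $U=BW^{-1}$ are persistently exciting (PE) for suitable matrices $B$. In \cite{ylm2}, they treated wider networks and obtained convergence guarantees for MHE-based training in a locally observable neighborhood. Both works leave open how to excite and train the network when no good approximation of $W$ is available.

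For inputs with a fixed distribution, global convergence is a difficult matter. With Gaussian inputs, the squared error of this very model has spurious local minima for $W=\I$ and $6\le n\le20$ nodes \cite{safran}. Positive results assume weights close to a known matrix \cite{liyuan}, a tensor initialization \cite{zhong}, additional hidden nodes \cite{akiyama1}, an exploration phase by Langevin dynamics \cite{akiyama2}, or only two nodes \cite{twoneurons}. Closest to our aim is \cite{gelee}, where spurious minima are removed by replacing the squared error with a designed objective, at a cost polynomial in the condition number of $W$. If the inputs can be chosen, networks can also be extracted by special-purpose query algorithms \cite{milli,daniely,chen}. These algorithms cover larger classes of networks, but they do not tell us whether a recursive training rule converges.

In this paper, we keep a squared prediction error and design the inputs. We consider the class of \cite{ylm1} and apply $u=V^{-\top}b$, where $V$ is the current estimate and $b$ has independent Laplace entries. The estimate is trained on differences of the even part of the output, and the signs of its columns are read from the odd part. Our main result (Theorem~\ref{th-global}) concerns noise-free outputs and the Gauss--Newton gain with a scalar rescaling. It shows that, for \emph{every} non-singular $W$ and \emph{every} non-singular initial estimate $V_0$, training converges almost surely and exponentially fast. The step size depends only on $n$, and for a suitable step size the expected transient is at most
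\[
\mathrm{poly}(n)\,\log\big(\|V_0^{-1}W\|+\|W^{-1}V_0\|\big).
\]
Without feedback, no estimator achieves a logarithmic dependence on the condition number (Proposition~\ref{prop-open}). For backpropagation and a multiplicative EKF, we prove semi-global error bounds that allow bounded i.i.d.\ noise (Theorem~\ref{th-semi} and Corollary~\ref{cor-ekf}). To our knowledge, these are the first polynomial-time guarantees for least-squares gradient training of this entire class, at exact width and from arbitrary non-singular initial weights.

The analysis draws on several known ideas. A regression on samples from the model's own Gibbs distribution follows the gradient of a relative entropy, as is known in variational inference \cite{salimans,vargrad}. In our case, this relative entropy is also a likelihood contrast of independent component analysis, where multiplicative updates \cite{cardoso} and local stability \cite{amari} are classical. We need quantitative information on all of its critical points. We obtain it from a rank-two perturbation attached to a dominant entry, a device similar to the one used in \cite{jin} for the $\ell_4$ norm on the orthogonal group. The escape from saddle points follows the method of \cite{gehuang} and, as in \cite{daneshmand}, relies on sampling noise alone.

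Section~\ref{sec-pre} introduces the setup and two lemmas on the Laplace distribution. Section~\ref{sec-fb} motivates the feedback design and characterizes its equilibria. Convergence is proved in Section~\ref{sec-conv}, and Section~\ref{sec-ex} contains two worked examples.

\section{PRELIMINARIES AND SETUP}\label{sec-pre}

Throughout, $n\ge2$. The identity matrix is $\I$, its columns are $\iota_1,\dots,\iota_n$, and $\mathbf 1$ is the all-ones vector. The set of signed permutation matrices is $\cS$. Vectors and matrices carry the Euclidean (Frobenius) inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and linear operators on $\R^{n\times n}$ carry the induced norm. The function $\sgn$ acts element-wise, with $\sgn0=1$. The letter $C$ denotes absolute constants, which may differ between statements.

\subsection{Two-layer Feedforward Neural Networks}

As in \cite{ylm1}, we consider
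\begin{equation}\label{eq-net}
y=h(W,u)+v,\qquad h(W,u)=\sum_{j=1}^n\sigma(w_j^\top u),
\end{equation}
where $\sigma(a)=\max(0,a)$ and $W=[w_1,\dots,w_n]\in\R^{n\times n}$ is constant, unknown and non-singular. The noise terms $v$ of different measurements are i.i.d., independent of all other random choices, and satisfy $|v|\le\bar v\le1/8$. The order of the hidden nodes cannot be observed. We therefore measure the error of an estimate $\hat W$ by
\[
d(\hat W,W)\coloneqq\min_{\Pi}\|(W\Pi)^{-1}\hat W-\I\|,
\]
where $\Pi$ ranges over the permutation matrices. The even and odd parts of the output are given by
\begin{subequations}
\begin{align}
h(W,u)+h(W,-u)&=\|W^\top u\|_1,\label{eq-even}\\
h(W,u)-h(W,-u)&=u^\top W\mathbf 1.\label{eq-odd}
\end{align}
\end{subequations}

\subsection{Laplace Averages}

A \emph{Laplace vector} is a random vector $b\in\R^n$ with density $2^{-n}\exp(-\|b\|_1)$. Its entries are independent, with $\Ex|b_j|=1$, $\Ex b_j^2=2$ and $\Ex\cos(tb_j)=(1+t^2)^{-1}$. For $e\in\R^n\setminus\{0\}$, let
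\[
\varphi(e)\coloneqq\Ex|e^\top b|,\quad q_j(t)\coloneqq\frac{e_j^2t^2}{1+e_j^2t^2},\quad \psi\coloneqq\prod_j(1-q_j).
\]
All integrals below are over $t\in(0,\infty)$. The identity $|a|=\frac2\pi\int(1-\cos at)t^{-2}$ gives
\begin{equation}\label{eq-phi}
\varphi(e)=\frac2\pi\int\frac{1-\psi}{t^2}.
\end{equation}
We further define $H\coloneqq\nabla^2\varphi(e)$ and
\begin{align*}
\omega_0&\coloneqq\frac4\pi\int\psi,&\omega_j&\coloneqq\frac4\pi\int(1-q_j)\psi,\\
p_j&\coloneqq\frac{\omega_je_j^2}{\varphi(e)},&\mu_j&\coloneqq\frac{2\int q_j\psi}{\int\psi}.
\end{align*}

\begin{lemma}\label{lem-basic}
The following statements hold for $e\ne0$.

(a) $\|e\|\le\varphi(e)\le\sqrt2\|e\|$. The first inequality is strict unless $e$ has only one nonzero entry.

(b) $\varphi$ is twice continuously differentiable. On $1/2\le\|e\|\le2$, its gradient, its Hessian and the local Lipschitz constant of its Hessian are at most $n^C$.

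(c) $\partial_j\varphi=\omega_je_j$, $He=0$, and $H\preceq\diag(\omega_1,\dots,\omega_n)$.

(d) $p$ and $\mu$ are probability vectors whose entries are ordered like the $|e_j|$. For $1\le j\le n$,
\begin{gather}
\frac1{\sqrt\pi\|e\|}\le\omega_j=\omega_0\Big(1-\frac{\mu_j}2\Big)\le\frac2{\|e\|},\label{eq-omega}\\
\mu_j\le\max_kp_k,\qquad\mu_j\le\max\{1/2,p_j\}.\label{eq-mu}
\end{gather}
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq-psi}
\exp(-\|e\|^2t^2)\le\psi(t)\le(1+\|e\|^2t^2)^{-1},
\end{equation}
and the second inequality is strict if $e$ has two nonzero entries. Together with \eqref{eq-phi} and $\Ex(e^\top b)^2=2\|e\|^2$, this proves (a).

Let $a=|e_i|>0$ and $Z=\sum_{j\ne i}e_jb_j$. Integrating over $b_i$ gives
\begin{equation}\label{eq-cond}
\varphi(e)=\Ex[a\,k(Z/a)],\qquad k(s)=|s|+\exp(-|s|).
\end{equation}
The function $k'$ is bounded, and $k''(s)=\exp(-|s|)$ is bounded and Lipschitz. Near any point of the shell in (b), some index $i$ has $a\ge1/(4\sqrt n)$. Differentiating \eqref{eq-cond} under the expectation proves (b).

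Differentiating \eqref{eq-phi} gives $\partial_j\varphi=\omega_je_j$ and
\[
H=\diag(\omega_1,\dots,\omega_n)-\frac8\pi\int\big(ff^\top+\diag(f)^2\big)\psi,
\]
where $f_j=e_jt(1-q_j)$. Homogeneity gives $He=0$ and $\sum_jp_j=1$. This proves (c).

Integration by parts yields $\int\psi=-\int t\psi'=2\sum_j\int q_j\psi$, so $\sum_j\mu_j=1$. Now \eqref{eq-omega} follows from the definitions and \eqref{eq-psi}. Since $p_j$ is proportional to $\int q_j\psi/t^2$, both $p$ and $\mu$ are ordered like the $|e_j|$. Let $|e_i|$ be maximal. Then $\sum_kq_k/q_i$ is nondecreasing in $t$. Its average with weight $q_i\psi$ is $1/\mu_i$, and its average with weight $q_i\psi/t^2$ is $1/p_i$. Since $t^{-2}$ is decreasing, Chebyshev's covariance inequality gives $\mu_i\le p_i$. For $j\ne i$, we have $\mu_j\le\mu_i$ and hence $\mu_j\le1/2$. This proves \eqref{eq-mu}.
\end{proof}

If $b$ were Gaussian, the analogous quantities would satisfy $H_{ii}=\omega_i(1-p_i)$. The next lemma shows that the Laplace distribution gives a strictly smaller value.

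\begin{lemma}\label{lem-curv}
If $0<p_i<1$, then
\[
H_{ii}\le\frac{\omega_i(1-p_i)}{1+\frac34p_i(1-p_i)}.
\]
\end{lemma}
\begin{proof}
By homogeneity, let $|e_i|=1$. Comparing characteristic functions shows that $Z$ in \eqref{eq-cond} is distributed as $zg$. Here, $g$ is standard normal and $z=(2\sum_{j\ne i}e_j^2\xi_j)^{1/2}>0$, where the $\xi_j$ are independent standard exponential variables, independent of $g$.

Fix $z$, and let $\varphi_z(a)\coloneqq\Ex_g[z|g|+a\exp(-z|g|/a)]$ and $c_k\coloneqq\Ex_g[|g|^k\exp(-z|g|)]$. Integration by parts gives
\begin{equation}\label{eq-rec}
zc_0+c_1=\Ex|g|,\qquad zc_k+c_{k+1}=kc_{k-1}\quad(k\ge1).
\end{equation}
Therefore,
\begin{gather*}
A_1\coloneqq\varphi_z'(1)=c_0+zc_1,\qquad A_3\coloneqq\varphi_z''(1)=z^2c_2,\\
A_2\coloneqq\varphi_z(1)-A_1=z^2c_0.
\end{gather*}
We claim that
\begin{equation}\label{eq-harm}
A_3\le\Big(\frac1{A_1}+\frac1{A_2}+\frac3{4(A_1+A_2)}\Big)^{-1}.
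\end{equation}
Let $s\coloneqq zc_3/c_2$. By \eqref{eq-rec}, $c_0=(1+(s+z^2)/2)c_2$ and $A_1=(1+s+z^2)c_2$. Hence
\begin{equation}\label{eq-diff}
\frac{A_2}{A_3}-1-\frac{A_2}{A_1}=\frac s2-\frac{z^2}{2(1+s+z^2)}.
\end{equation}
The ratios $d_k=c_k/c_{k-1}$ are nondecreasing by the Cauchy--Schwarz inequality. Thus, $d_k/k=1/(z+d_{k+1})$ is nonincreasing, and $d_4\le4d_3/3$. From $3=d_3(z+d_4)$ and $s=zd_3$, we get $z^{-2}\ge3(3-s)/(4s^2)$. It follows that
\begin{align*}
\frac{1+s+z^2}{z^2}&\ge\frac{(3+s)^2}{4s^2}\ge\frac3s,\\
\frac{1+z^2}{z^2}&\ge\frac{4s^2-3s+9}{4s^2}\ge\frac9{4s}.
\end{align*}
By the first inequality, \eqref{eq-diff} is at least $s/3$. By the second one and $A_2\le z^2A_1$, we have $A_2/(A_1+A_2)\le4s/9$. This proves \eqref{eq-harm}.

The right-hand side of \eqref{eq-harm} is a multiple of a harmonic mean of linear functions, and hence it is concave in $(A_1,A_2)$. Averaging over $z$, we have $\Ex A_3=H_{ii}$, $\Ex A_1=\omega_i=p_i\varphi(e)$ and $\Ex A_2=(1-p_i)\varphi(e)$. Jensen's inequality completes the proof.
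\end{proof}

\section{FEEDBACK EXCITATION OF FNNS}\label{sec-fb}

In this section, we first explain why feedback is needed and why local excitation is not enough. We then define the training loop and analyze its mean behavior.

\subsection{Motivating Example and Problem Formulation}

\begin{proposition}\label{prop-open}
Let $\kappa\ge4$ and $\bar v=0$. Suppose that $N$ possibly random inputs are chosen without using the outputs. If an estimator achieves $d(\hat W,W)\le1/4$ with probability at least $3/4$ for every $W$ with singular values in $[\sqrt2/\kappa,\sqrt2]$, then $N\ge\pi\kappa/8$.
\end{proposition}
\begin{proof}
Let $(a,a')$ be a uniformly rotated orthonormal basis of the span of $\iota_1,\iota_2$. For $k$ uniform in $\{1,2\}$, let
\[
W_k=[a+ka'/\kappa,\ a-ka'/\kappa,\ \iota_3,\dots,\iota_n].
\]
The extreme singular values of $W_k$ are $\sqrt2$ and $\sqrt2k/\kappa$. If $d(\hat W,W_k)\le1/4$, the smallest singular value of $\hat W$ lies between $3/4$ and $5/4$ times that of $W_k$. This cannot hold for both values of $k$. On the other hand, $h(W_1,u)=h(W_2,u)$ unless $|a^\top u|<2|a'^\top u|/\kappa$, which has probability at most $4/(\pi\kappa)$ for each input. Hence, the average success probability is at most $1/2+2N/(\pi\kappa)$.
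\end{proof}

The natural feedback is the design $U=BW^{-1}$ of \cite{ylm1} with $W$ replaced by the current estimate $V$. The following example shows that this can fail, even if $B$ satisfies all conditions for persistent excitation.

\begin{example}\label{ex-stuck}
Let $n=3$ and $W=\frac12\mathbf 1\mathbf 1^\top-\I$. For $k=1,2,3$, let $B_k$ consist of three linearly independent rows $b^\top$ whose $k$th entry is $1$ and whose other entries lie in $(-1/2,0)$. The stacked matrix $B$ satisfies \cite[Th.~2]{ylm1} with $T=\I$. For a row of $B_k$, we have $w_k^\top b<0$ and $w_l^\top b>0$ for $l\ne k$. Since $\sum_{l\ne k}w_l=\iota_k$, the functions $h(W,\cdot)$ and $h(\I,\cdot)$ agree in a neighborhood of all nine rows. Thus, as long as $V$ is close to $\I$, the inputs $BV^{-1}$ produce exactly the data of the network with weights $\I$. Every locally asymptotically stable estimator that starts near $\I$ therefore converges to $\I$. This is the wrong network, since $h(W,\mathbf 1)=3/2$ and $h(\I,\mathbf 1)=3$.
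\end{example}

Our problem is to choose the rows of $B$ such that no wrong estimate can confirm itself in this way.

\subsection{Input Design and Training Recursion}

Let $V_0$ be non-singular, and let $\eta\in(0,1)$ be a step size. At step $t$, we draw two new independent Laplace vectors $b_t,b_t'$ and apply the four inputs
\begin{equation}\label{eq-input}
\pm V_t^{-\top}b_t,\qquad\pm V_t^{-\top}b_t'.
\end{equation}
Let $Y_t$ be the sum of the first two outputs and $Y_t'$ the sum of the last two. By \eqref{eq-even}, the estimate predicts the values $\|b_t\|_1$ and $\|b_t'\|_1$. We define the innovation and the regressor by
\begin{align*}
\varepsilon_t&\coloneqq\big(Y_t-\|b_t\|_1-Y_t'+\|b_t'\|_1\big)/\sqrt2,\\
J_t&\coloneqq\big(b_t\sgn(b_t)^\top-b_t'\sgn(b_t')^\top\big)/\sqrt2.
\end{align*}
The matrix $J_t$ is the gradient, at $x=0$ and for fixed inputs, of the value of $(Y_t-Y_t')/\sqrt2$ predicted by the weights $V_t(\I+x)$. To keep the updates bounded, we \emph{discard} the sample, i.e., we set $J_t=0$, if an entry of $b_t$ or $b_t'$ exceeds $\ell\coloneqq10\log(1/\eta)$ in modulus. This has probability at most $2n\eta^{10}$. The training recursion is
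\begin{equation}\label{eq-update}
V_{t+1}=V_t(\I+\eta L_tG_t),\qquad G_t\coloneqq\varepsilon_tJ_t,
\end{equation}
where the gain $L_t$ is a linear operator on $\R^{n\times n}$. A run in which $V_t$ becomes singular is stopped and counted as a failure. We consider three gains.

\emph{Backpropagation.} For $L_tG=(V_t^\top V_t)^{-1}G$, the recursion \eqref{eq-update} is the Euclidean gradient step for the loss $\varepsilon_t^2/2$.

\emph{Gauss--Newton.} Here $L_t=\cF^{-1}$, where
\[
(\cF x)_{ii}=x_{ii},\qquad(\cF x)_{ij}=2x_{ij}+x_{ji}\quad(i\ne j).
\]
The operator $\cF$ is symmetric with eigenvalues $1$ and $3$. By Theorem~\ref{th-pot} below, it is the expected observability Gramian of one step.

\emph{Multiplicative EKF.} Here $L_t=\cR_{t+1}^{-1}$, where
\begin{equation}\label{eq-ekf}
\cR_{t+1}=(1-\eta)\cR_t+\eta J_t\langle J_t,\cdot\rangle,\qquad\cR_0=\cF.
\end{equation}
This is the EKF with forgetting factor $1-\eta$ and covariance $\eta\cR_t^{-1}$, written in the relative error $x$, as in invariant filtering \cite{barrau}.

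The even part \eqref{eq-even} does not contain the signs of the columns of $W$. To read them off, we apply the $2n$ inputs $\pm V_t^{-\top}\iota_j$, denote the outputs by $y_j^\pm$, and report
\begin{equation}\label{eq-read}
\hat W_t\coloneqq V_t\diag\big(\sgn(y^+-y^-)\big).
\end{equation}

\subsection{A Potential for the Closed Loop}

The input distribution changes with the estimate, so the mean squared error need not decrease along \eqref{eq-update}. Nevertheless, the closed loop has a potential. For the mismatch $E\coloneqq V^{-1}W$, whose columns we denote from now on by $e_1,\dots,e_n$, let
\begin{align*}
\Phi(E)&\coloneqq\sum_l\varphi(e_l)-\log|\det E|-n,\\
\Gamma(E)&\coloneqq\sum_l\nabla\varphi(e_l)e_l^\top-\I,\\
r_E(b)&\coloneqq\|E^\top b\|_1-\|b\|_1.
\end{align*}
The value $\Phi(E)$ is the relative entropy of the input density, which is proportional to $\exp(-\|V^\top u\|_1)$, with respect to the density proportional to $\exp(-\|W^\top u\|_1)$. All three functions are unchanged if $E$ is multiplied from the right by an element of $\cS$.

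The potential of the estimate $V(\I+x)$ is
\[
F_E(x)\coloneqq\Phi((\I+x)^{-1}E).
\]
By Lemma~\ref{lem-basic}(b) and homogeneity, the gradient of $F_E$, its Hessian and the Lipschitz constant of its Hessian are at most $n^C(1+\|E\|)$ on $\|x\|\le1/2$.

\begin{theorem}\label{th-pot}
For non-singular $E$, we have $\Phi(E)\ge0$, with equality exactly on $\cS$, and $\|E\|\le2(\Phi(E)+n)$. For one step from the mismatch $E$, without discarding, and for all $x\in\R^{n\times n}$,
\begin{gather}
\Ex G=\Gamma(E)=-\nabla F_E(0),\label{eq-mean}\\
\Ex\langle x,J\rangle^2=\langle x,\cF x\rangle,\qquad\nabla^2F_{\I}(0)=\cF,\label{eq-gram}\\
\Var\langle x,G\rangle\ge\tfrac12\|x\|^2\Var r_E(b).\label{eq-var}
\end{gather}
\end{theorem}
\begin{proof}
Lemma~\ref{lem-basic}(a) and Hadamard's inequality give
\[
\Phi(E)\ge\sum_l\big(\|e_l\|-1-\log\|e_l\|\big)\ge0.
\]
Equality holds exactly if every column is a unit vector with one nonzero entry. The bound on $\|E\|$ follows from $\log a\le a/2$.

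We have $\sqrt2\,\varepsilon=\tilde r-\tilde r'$, where $\tilde r$ is $r_E(b)$ plus independent noise and $\tilde r'$ is the corresponding copy for $b'$. Hence, $\Ex G$ is the covariance of $r_E(b)$ and $b\sgn(b)^\top$. Integration by parts gives $\Ex[f(b)\sgn b_j]=\Ex\,\partial_jf(b)$ for locally Lipschitz $f$ whose gradient grows polynomially. In particular, $\Ex[b\sgn(b)^\top]=\I$ and
\[
\Ex\big[|e^\top b|\,b\sgn(b)^\top\big]=\nabla\varphi(e)e^\top+\varphi(e)\I.
\]
Summing over the columns of $E$ and of $\I$, and using $\nabla\varphi(\iota_l)=\iota_l$, we obtain $\Ex G=\Gamma(E)$. Since $\nabla\Phi(E)E^\top=\Gamma(E)$, the chain rule completes \eqref{eq-mean}.

Let $\alpha\coloneqq\tilde r-\Ex\tilde r$ and $\beta\coloneqq\langle x,b\sgn(b)^\top-\I\rangle$. The signs and moduli of the $b_i$ are independent, so
\[
\Ex\langle x,J\rangle^2=\Ex\beta^2=\sum_ix_{ii}^2+\sum_{i\ne j}(2x_{ij}^2+x_{ij}x_{ji}).
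\]
This equals $\langle x,\cF x\rangle$. Because $\nabla^2\varphi(\iota_l)=2(\I-\iota_l\iota_l^\top)$ and $\Gamma(\I)=0$, the second derivative of $F_\I$ at $0$ along $x$ is $2\sum_{i\ne j}x_{ij}^2+\tr(x^2)$, which is the same form. Finally,
\[
2\langle x,G\rangle=(\alpha\beta+\alpha'\beta')-(\alpha\beta'+\alpha'\beta).
\]
The two brackets are uncorrelated, and the second has variance $2\Ex\alpha^2\,\Ex\beta^2+2(\Ex\alpha\beta)^2$. This proves \eqref{eq-var}.
\end{proof}

Applying \eqref{eq-mean} at the estimate $V(\I+x)$, we also obtain
\begin{equation}\label{eq-chart}
\Gamma((\I+x)^{-1}E)=-(\I+x)^\top\nabla F_E(x).
\end{equation}

\subsection{Instability of the Wrong Equilibria}

The next result excludes the situation of Example~\ref{ex-stuck}. Wherever the mean update nearly vanishes at a wrong estimate, the potential has a direction of negative curvature and the innovation keeps fluctuating.

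\begin{theorem}\label{th-saddle}
There is an absolute constant $C$ with the following property. Let $\rho\in(0,1)$ and $\gamma=(\rho/n)^C$. If $E$ is non-singular, $\|\Gamma(E)\|\le\gamma$ and $\dist(E,\cS)\ge\rho$, then $\nabla^2F_E(0)$ has an eigenvalue at most $-\gamma$, and $\Var r_E(b)\ge\gamma$.
\end{theorem}
\begin{proof}
In this proof, $O(\cdot)$ hides fixed powers of $n$, and $C$ is chosen last. We write $\omega_{jl}$, $\mu_{jl}$, $P_{jl}$ and $H_l$ for the quantities $\omega_j$, $\mu_j$, $p_j$ and $H$ of the column $e_l$.

\emph{Step 1: Normalization.} Let $X$ have the columns $\nabla\varphi(e_l)$, which have norm at most $\sqrt2$. From $XE^\top=\I+\Gamma$, we get $E^{-\top}=X+O(\gamma)$ and $\sum_l\varphi(e_l)=n+O(\gamma)$. Hence, $\|E\|$ and $\|E^{-1}\|$ are $O(1)$, and $\varphi(e_l)=(X^\top E)_{ll}=1+O(\gamma)$. By \eqref{eq-omega}, all $\omega_{jl}$ lie in $[1/2,3]$. Moreover, $P_{jl}=X_{jl}E_{jl}+O(\gamma)$. Thus, the columns of $P$ sum to $1$ and its rows sum to $1+O(\gamma)$.

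\emph{Step 2: Choice of an entry.} Let $\theta\coloneqq(\rho/(10n))^2$, and call column $l$ \emph{aligned} if $\max_jP_{jl}>1-\theta$. In an aligned column of $E$, the entries other than the largest one have squared norm at most $3\theta$. Since $\varphi$ is $\sqrt2$-Lipschitz, the column is within $3\sqrt\theta+O(\gamma)$ of some $\pm\iota_j$. By the row sums of $P$, different aligned columns have different indices $j$. Since $\dist(E,\cS)\ge\rho$, not all columns are aligned.

Let $p\coloneqq P_{il}$ be the largest entry of $P$ in the non-aligned columns, and set $\omega\coloneqq\omega_{il}$ and $\beta\coloneqq p(1-p)$. Then $1/n\le p\le1-\theta$. With $\chi_k\coloneqq\omega_{0k}/\omega_{ik}-1=\mu_{ik}/(2-\mu_{ik})$, we claim that
\begin{equation}\label{eq-chi}
\sum_{k\ne l}P_{ik}\chi_k\le\tfrac7{10}\beta+O(\gamma).
\end{equation}
Recall that $\sum_{k\ne l}P_{ik}=1-p+O(\gamma)$. If $p\ge1/2$, then $P_{ik}\le1/2+O(\gamma)$ for $k\ne l$. By \eqref{eq-mu}, $\chi_k\le1/3+O(\gamma)\le2p/3+O(\gamma)$, and \eqref{eq-chi} follows.

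Now let $p<1/2$, so that $\beta\ge1/(2n)$. For a non-aligned column $k$, \eqref{eq-mu} gives $\mu_{ik}\le p$ and hence $\chi_k\le2p/3$. An aligned column $k$ cannot have its largest entry in row $i$, since that row of $P$ would sum to more than $1+1/n-\theta$. Therefore, $P_{ik}<\theta$ and $\chi_k\le1/3$. The aligned columns thus contribute at most $n\theta/3\le\beta/30$. Since $2/3+1/30=7/10$, \eqref{eq-chi} holds.

\emph{Step 3: Negative curvature.} Let $\alpha\coloneqq(1+\frac34\beta)/\omega$, and let $D$ have the columns
\[
d_l=\alpha\big(\iota_i-(E^{-1})_{li}e_l\big),\qquad d_k=-E_{ik}e_l\quad(k\ne l).
\]
The second derivative of $\Phi$ along $D$ is
\begin{equation}\label{eq-second}
\Phi''[D]=\sum_kd_k^\top H_kd_k+\tr\big((E^{-1}D)^2\big).
\end{equation}
The only possibly nonzero entries of $E^{-1}D$ are $\alpha(E^{-1})_{ki}$ at position $(k,l)$ and $-E_{ik}$ at position $(l,k)$, for $k\ne l$. Hence, the trace equals $-2\alpha(1-p)+O(\gamma)$. By $H_le_l=0$ and Lemma~\ref{lem-curv},
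\[
d_l^\top H_ld_l=\alpha^2(H_l)_{ii}\le\alpha(1-p).
\]
Since $E_{il}$ has the largest modulus in its column, $\omega_{jl}\ge\omega$ for all $j$. Thus, $\sum_{j\ne i}E_{jl}^2\le(1-p)\varphi(e_l)/\omega$, while $E_{il}^2=p\varphi(e_l)/\omega$. For $k\ne l$, Lemma~\ref{lem-basic}(c) now gives
\begin{align*}
d_k^\top H_kd_k&\le E_{ik}^2\Big(\omega_{ik}E_{il}^2+\omega_{0k}\sum_{j\ne i}E_{jl}^2\Big)\\
&\le\frac{P_{ik}}\omega\big(1+(1-p)\chi_k\big)+O(\gamma).
\end{align*}
Inserting these bounds and \eqref{eq-chi} into \eqref{eq-second}, we obtain
\begin{equation}\label{eq-neg}
\Phi''[D]\le\frac{1-p}\omega\Big(\frac7{10}-\frac34\Big)\beta+O(\gamma),
\end{equation}
which is at most $-\theta^2/(60n)+O(\gamma)$. The matrix $x=-DE^{-1}$ has norm $O(1)$, and the second derivative of $F_E$ at $0$ along $x$ is $\Phi''[D]+2\langle\Gamma,x^2\rangle$. For large $C$, this proves the first claim.

\emph{Step 4: Fluctuation.} We have $E_{il}^2\ge1/(4n)$, and $E_{jl}^2\ge\theta/(4n)$ for some $j\ne i$. The variable $\zeta\coloneqq(|b_i|-1)(|b_j|-1)$ has mean $0$ and variance $1$, and it is uncorrelated with $\|b\|_1$. Since $\Ex[(|b_i|-1)\cos(tb_i)]=-2t^2/(1+t^2)^2$, the computation leading to \eqref{eq-phi} gives, for every column $e_k$ and its functions $q_i,q_j,\psi$,
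\begin{align*}
-\Ex\big[\zeta\,|e_k^\top b|\big]&=\frac8\pi\int\frac{q_iq_j\psi}{t^2}\\
&\ge\frac8\pi E_{ik}^2E_{jk}^2\int t^2\exp(-2\|e_k\|^2t^2).
\end{align*}
We sum over $k$ and keep only the term $k=l$. This shows that $-\Ex[\zeta r_E(b)]$ is at least a positive absolute constant times $\theta/n^2$. The Cauchy--Schwarz inequality proves the second claim.
\end{proof}

\section{CONVERGENCE ANALYSIS}\label{sec-conv}

We first derive two estimates that apply to all three gains. We then use them to prove the global and the semi-global results.

\subsection{Local Contraction and Descent}

Let $L(V)$ be a symmetric positive definite operator that depends smoothly on the non-singular matrix $V$. We call $\Lambda\ge1$ a \emph{gain bound at $V$} if, for all $\|x\|\le1/2$, the eigenvalues of $L(V(\I+x))$ lie in $[1/\Lambda,\Lambda]$ and
\[
\|L(V(\I+x))-L(V)\|\le\Lambda\|x\|.
\]
Let $\Ex_t$ denote the expectation given the past before step $t$, and let $E_t\coloneqq V_t^{-1}W$. We allow any gain $L_t$ that is determined by the data up to step $t$ and satisfies
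\begin{equation}\label{eq-gain}
\|L_t-L(V_t)\|\le\eta^{2/5},\qquad\|L_t-\Ex_tL_t\|\le\eta^{9/10}.
\end{equation}
For backpropagation and Gauss--Newton, $L_t=L(V_t)$. For Gauss--Newton, $\Lambda=3$ is a gain bound everywhere.

Fix $\Lambda,M\ge1$. In this section, $a\lesssim a'$ and $a=O(a')$ mean that $\|a\|\le(n\Lambda M)^Ca'$. We call $\eta$ \emph{small} if $\eta\le(n\Lambda M)^{-C}$, where this last constant is chosen after all others.

Suppose that $|\varepsilon_t|\lesssim m(1+\|b_t\|+\|b_t'\|)$ for some $m\ge0$. If $\|E_t\|\lesssim1$, this holds with $m=1$. Then $\|G_t\|\lesssim m\ell^2$ and $\Ex_t\|G_t\|^4\lesssim m^4$. By the Cauchy--Schwarz inequality, discarding changes $G_t$ by $O(\eta^2m)$ in root mean square. If also $\|L(V_t)\|\le\Lambda$, then \eqref{eq-mean} and \eqref{eq-gain} give
\begin{equation}\label{eq-drift}
\Ex_t[L_tG_t]=L(V_t)\Gamma(E_t)+O\big(\eta^{2/5}\|\Gamma(E_t)\|+\eta^{9/10}m\big).
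\end{equation}

\begin{lemma}\label{lem-local}
There is $\rho_1\le1/(4\sqrt n)$, depending only on $n$ and $\Lambda$, with $\rho_1\gtrsim1$ and the following property. Let $S\in\cS$, let $\Lambda$ be a gain bound at $WS$, and let $\eta$ be small. Write $V_t=WS(\I+z_t)$ and $Q_t\coloneqq\langle z_t,\cF z_t\rangle^2$. If $\|z_t\|\le\rho_1$, then $d(\hat W_t,W)\le\|z_t\|$ and
\begin{equation}\label{eq-local}
\Ex_tQ_{t+1}\le(1-\eta/\Lambda)Q_t+O(\eta^3\bar v^4).
\end{equation}
\end{lemma}
\begin{proof}
Write $z=z_t$ and note that $\|z\|^4\le Q_t\le9\|z\|^4$. Since $E_t=(\I+z)^{-1}S^\top$, we can take $m=\|z\|+\bar v$. By \eqref{eq-gram} and \eqref{eq-chart}, $\Gamma(E_t)=-\cF z+O(\|z\|^2)$. The increment $\Delta\coloneqq z_{t+1}-z=\eta(\I+z)L_tG_t$ therefore satisfies $\Ex_t\|\Delta\|^4\lesssim\eta^4m^4$ and, by \eqref{eq-drift},
\[
\Ex_t\Delta=-\eta L(WS)\cF z+O\big(\eta\|z\|^2+\eta^{7/5}\|z\|+\eta^{19/10}\bar v\big).
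\]
We expand
\[
Q_{t+1}=Q_t+4\sqrt{Q_t}\langle\cF z,\Delta\rangle+O\big(\|z\|^2\|\Delta\|^2+\|\Delta\|^4\big)
\]
and use $\langle\cF z,L(WS)\cF z\rangle\ge\sqrt{Q_t}/\Lambda$. This gives
\begin{align*}
\Ex_tQ_{t+1}\le{}&\big(1-4\eta/\Lambda+O(\eta\rho_1+\eta^{7/5})\big)Q_t\\
&+O\big(\eta^{19/10}\bar v\|z\|^3+\eta^2\bar v^2\|z\|^2+\eta^4\bar v^4\big),
\end{align*}
with constants that do not involve $M$. For a suitable $\rho_1$ and small $\eta$, the factor of $Q_t$ is at most $1-3\eta/\Lambda$. By Young's inequality, each of the two mixed terms is at most $\eta\|z\|^4/\Lambda+O(\eta^3\bar v^4)$. This proves \eqref{eq-local}.

Write $S=\Pi\Sigma$ with a permutation matrix $\Pi$ and a diagonal sign matrix $\Sigma$. By \eqref{eq-odd}, the vector $y^+-y^-$ equals $E_t\mathbf 1=(\I+z)^{-1}\Sigma\mathbf 1$ plus noise. Its entries thus differ from those of $\Sigma\mathbf 1$ by at most $2\sqrt n\rho_1+2\bar v<1$. Hence, $\hat W_t=V_t\Sigma=W\Pi(\I+\Sigma z\Sigma)$, and $d(\hat W_t,W)\le\|z\|$.
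\end{proof}

\begin{lemma}\label{lem-descent}
Let $\rho\in(0,1)$ with $\rho\gtrsim1$, and let $\eta$ be small. Suppose that $\|E_t\|\le2(M+n)$, $\dist(E_t,\cS)\ge\rho$, and that $\Lambda$ is a gain bound at $V_t$. Then there is a bounded stopping time $\tau\ge1$ such that
\begin{equation}\label{eq-descent}
\Ex_t\big[\Phi(E_{t+\tau})+\eta^2\tau/K_0\big]\le\Phi(E_t),
\end{equation}
where $K_0\lesssim1$ does not depend on $V_t$ or $\eta$. Moreover, either $\tau=1$, or $\|\Gamma(E_s)\|\lesssim\eta^{2/5}$ for $t\le s\le t+\tau$.
\end{lemma}
\begin{proof}
We condition on the past and set $t=0$. Let $F=F_{E_0}$, $g=\nabla F(0)$, $\cH=\nabla^2F(0)$ and $\bar L=L(V_0)$. Writing $V_k=V_0(\I+x_k)$, we have $x_0=0$ and
\[
x_{k+1}=x_k+\eta(\I+x_k)L_kG_k.
\]
The increments are $O(\eta\ell^2)$ as long as $\|x_k\|\le1/2$.

\emph{Step 1: Large gradient.} Taylor's formula and \eqref{eq-drift} give
\[
\Ex F(x_1)-F(0)\le-\eta\|g\|^2/(2\Lambda)+K_1\eta^2
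\]
with $1\le K_1\lesssim1$. If $\|g\|^2\ge4\Lambda K_1\eta$, then $\tau=1$ satisfies \eqref{eq-descent} for any $K_0\ge1$. From now on, we assume $\|g\|\lesssim\sqrt\eta$, so that Theorem~\ref{th-saddle} applies to $E_0$.

\emph{Step 2: Linearization.} Choose eigenvectors $a_j$ of $\bar L\cH$ that are orthonormal for $\langle\cdot,\bar L^{-1}\cdot\rangle$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Then $|\lambda_j|\lesssim1$, and $-\lambda_1\gtrsim1$ by Theorem~\ref{th-saddle}. We denote coordinates in this basis by superscripts. Let $R\coloneqq\eta^{2/5}$. While $\|x_k\|\le R$, \eqref{eq-chart} and \eqref{eq-drift} give
\begin{equation}\label{eq-lin}
x_{k+1}=x_k-\eta\bar L(g+\cH x_k)+\eta\xi_k+O(\eta R^2),
\end{equation}
where $\xi_k\coloneqq(\I+x_k)(L_kG_k-\Ex_k[L_kG_k])$. These are martingale differences with $\|\xi_k\|\lesssim\ell^2$.

Up to $O(R)$ in conditional root mean square, $\xi_k^1$ equals $\langle a_1,G-\Ex G\rangle$, where $G$ is computed from the same sample at the mismatch $E_0$, without discarding. Since $\|a_1\|^2\ge1/\Lambda$, \eqref{eq-var} and Theorem~\ref{th-saddle} yield numbers $s_-,s_+$ with $1\lesssim s_-\le1$ and $n^2\le s_+\lesssim1$ such that
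\begin{equation}\label{eq-noise}
\Ex_k(\xi_k^1)^2\ge s_-,\qquad\Ex_k(\xi_k^j)^2\le s_+/n^2\quad\text{for all }j.
\end{equation}
Let $N$ be the least integer with
\[
(1+\eta|\lambda_1|)^{2N}\ge1+3(s_++4)/s_-.
\]
Then $N\lesssim1/\eta$, and $\|(\mathrm{id}-\eta\bar L\cH)^k\|\lesssim1$ for $k\le N$. Let $\tau$ be the minimum of $N$ and the first $k$ with $\|x_k\|>R$. Since $\|x_k\|\le2R$ for $k\le\tau$, the last claim of the lemma follows from \eqref{eq-chart}.

For $k\ge\tau$, we redefine $\xi_k$ as $\pm a_1$ with independent fair signs, which preserves \eqref{eq-noise}. Let $\bar x_k$, $k\le N$, solve \eqref{eq-lin} without the remainder, with $\bar x_0=0$. Then
\begin{equation}\label{eq-couple}
\|x_k-\bar x_k\|\lesssim R^2\qquad(k\le\tau).
\end{equation}

\emph{Step 3: Descent of the quadratic model.} For $f(x)\coloneqq\langle g,x\rangle+\frac12\langle x,\cH x\rangle$, orthogonality of martingale differences gives
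\[
\Ex f(\bar x_N)=f(\Ex\bar x_N)+\frac12\sum_jI_j,
\]
where
\[
I_j\coloneqq\lambda_j\eta^2\sum_{k<N}(1-\eta\lambda_j)^{2(N-1-k)}\Ex(\xi_k^j)^2.
\]
The means $\Ex\bar x_k$ follow gradient descent on $f$ in the chosen coordinates, with $\eta|\lambda_j|\le1$. Thus, $f(\Ex\bar x_N)\le0$. By \eqref{eq-noise}, $I_j\le\eta s_+/n^2$ for every $j$, and
\[
I_1\le-\frac{\eta s_-}3\big((1+\eta|\lambda_1|)^{2N}-1\big)\le-\eta(s_++4).
\]
Hence, $\Ex f(\bar x_N)\le-2\eta$.

\emph{Step 4: Return to the potential.} We have $\|\Ex\bar x_k\|\lesssim\sqrt\eta$. Each coordinate of $\bar x_k-\Ex\bar x_k$ is a sum of $O(1/\eta)$ martingale differences of size $O(\eta\ell^2)$. Since $R^2/\eta=\eta^{-1/5}$, Azuma's inequality and a union bound show that $\max_{k\le N}\|\bar x_k\|\le R/2$ with probability at least $1-\eta^3$.

On this event, \eqref{eq-couple} gives $\tau=N$ and
\[
F(x_\tau)-F(0)=f(\bar x_N)+O(R^3).
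\]
On its complement, both $F(x_\tau)-F(0)$ and $f(\bar x_N)$ are $O(\ell^4)$. Therefore,
\[
\Ex F(x_\tau)-F(0)\le-2\eta+O(\eta^{6/5})\le-\eta.
\]
Since $\tau\le N\lesssim1/\eta$, this proves \eqref{eq-descent}.
\end{proof}

\subsection{Global Convergence}

For the Gauss--Newton gain, the constants in Lemma~\ref{lem-descent} depend on the state only through a bound on $\|E_t\|$. They do not deteriorate when $E_t$ is nearly singular. Such a bound can be enforced with the measurements used in \eqref{eq-read}. Indeed, for noise-free outputs, \eqref{eq-even} gives
\[
\nu_t\coloneqq\sum_j(y_j^++y_j^-)=\sum_{j,l}|(E_t)_{jl}|.
\]
Before each step, we therefore replace
\begin{equation}\label{eq-rescale}
V_t\leftarrow\max\{1,\nu_t/n^2\}\,V_t.
\end{equation}
One step then uses $2n+4$ inputs. The following theorem is our main result.

\begin{theorem}\label{th-global}
There is an absolute constant $C$ with the following property. Consider the FNN \eqref{eq-net} with $\bar v=0$, trained by \eqref{eq-input}, \eqref{eq-update}, \eqref{eq-read} and \eqref{eq-rescale} with $L_t=\cF^{-1}$ and $0<\eta\le n^{-C}$. Then, for all non-singular $W$ and $V_0$, every $V_t$ is non-singular, and there is a random time $T$ such that, almost surely,
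\[
d(\hat W_t,W)\le\exp\big(-\eta(t-T)/24\big)\qquad\text{for all }t\ge T.
\]
Moreover, with $\kappa_0\coloneqq\|V_0^{-1}W\|+\|W^{-1}V_0\|$,
\[
\Ex T\le n^C\eta^{-2}\log\kappa_0.
\]
\end{theorem}
\begin{proof}
Take $\Lambda=3$, $M=n^2$ and $\rho=\rho_1/8$. After the rescaling, $\|E_t\|\le n^2$. Hence, $\|\eta L_tG_t\|\le1/2$, and all $V_t$ are non-singular.

The rescaling does not increase $\Phi$. Indeed, $c\mapsto\Phi(cE)$ is increasing where $\sum_l\varphi(ce_l)\ge n$, and after a nontrivial rescaling this sum is at least $n^2/\sqrt n$ by Lemma~\ref{lem-basic}(a). After the first rescaling, $\|E_0^{-1}\|\le\kappa_0^2$. Since $\kappa_0\ge2\sqrt n$, we get $1+\Phi(E_0)\lesssim\log\kappa_0$. Furthermore,
\[
\nu_t\le\sqrt n\,\big(n+\tr\Gamma(E_t)\big).
\]
The rescaling is therefore inactive in the blocks of Lemma~\ref{lem-descent} with $\tau>1$. It is also inactive if $\|z_t\|\le2\rho_1$ in Lemma~\ref{lem-local}, since then $\nu_t\le n(1+4\rho_1)\le n^2$. Hence, both lemmas apply to the rescaled recursion.

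We divide the run into searches and attempts. A \emph{search} concatenates blocks from Lemma~\ref{lem-descent} until $\dist(E_t,\cS)<\rho$ at the end of a block. It is empty if this already holds at its start. At the ends of the blocks, $\Phi(E_t)+\eta^2t/K_0$ is a nonnegative supermartingale. Thus, a search that starts from $E$ has expected length at most $K_0\Phi(E)/\eta^2$.

When a search ends, at time $t_0$, an \emph{attempt} begins. For a suitable $S\in\cS$, we have $\|z_{t_0}\|\le2\rho$ and hence $Q_{t_0}\le144\rho^4\le\rho_1^4/8$. Let
\[
Z_k\coloneqq(1-\eta/6)^{-k}Q_{t_0+k}.
\]
The attempt fails at the first $k$ with $Z_k>\rho_1^4$, and then a new search begins. Before a failure, $\|z_{t_0+k}\|\le\rho_1$, so \eqref{eq-local} gives $\Ex_{t_0+k}Z_{k+1}\le(1-\eta/6)Z_k$. By the maximal inequality, the attempt fails with conditional probability at most $1/8$. By Markov's inequality, it fails at step $k$ with probability at most $(1-\eta/6)^k$. The expected time lost in the attempt is thus at most $36/\eta^2$. At a failure, $\|z_t\|\le\rho_1+O(\eta\ell^2)\le2\rho_1$, so the next search starts with $\Phi\lesssim1$.

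Let $T$ be the start of the first attempt that never fails. The expected number of attempts is at most $8/7$, and hence $\Ex T\lesssim\eta^{-2}(1+\Phi(E_0))$. For $t\ge T$, we have $\|z_t\|^4\le\rho_1^4(1-\eta/6)^{t-T}$. Lemma~\ref{lem-local} gives the error bound.
\end{proof}

\begin{remark}
Take $V_0=\I$ and $\eta=n^{-C}$. By Markov's inequality, the task of Proposition~\ref{prop-open} is then solved with $\mathrm{poly}(n)\log\kappa$ inputs, compared with at least $\pi\kappa/8$ inputs without feedback. Neither statement restricts the amplitude of the inputs. As in \cite{ylm1}, the amplitude grows with $\|W^{-1}\|$. We have not optimized the polynomial in $n$.
\end{remark}

\begin{remark}
Positive output weights can be absorbed into the columns of $W$. Networks with $m>n$ inputs and linearly independent weight vectors are covered as well. To this end, append $m-n$ known Gaussian columns to $W$ and add their contribution to each measured output. The resulting square matrix is almost surely non-singular.
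\end{remark}

\subsection{Backpropagation, Kalman Filtering and Noise}

Without the rescaling, and for general gains, we obtain a semi-global result. The initial estimate is still arbitrary, but the admissible step size depends on it.

\begin{theorem}\label{th-semi}
There is an absolute constant $C$ with the following property. Consider the FNN \eqref{eq-net}, trained by \eqref{eq-input}, \eqref{eq-update} and \eqref{eq-read} with a gain satisfying \eqref{eq-gain}. Let $W$ and $V_0$ be non-singular, $\delta\in(0,1)$ and $M=8(1+\Phi(E_0))/\delta$. Let $\Lambda$ be a gain bound at every $V$ with $\Phi(V^{-1}W)\le M$. Set $K=(n\Lambda M)^C$, let $0<\eta\le1/K$, and let $T=\lceil K/\eta^2\rceil$. Then, for each $t\ge T$,
\begin{equation}\label{eq-bound}
d(\hat W_t,W)\le K\Big(\exp\Big(-\frac{\eta(t-T)}{4\Lambda}\Big)+\sqrt\eta\,\bar v\Big)
\end{equation}
holds with probability at least $1-\delta-K\eta^3\bar v^4t$. If $\bar v=0$, then with probability at least $1-\delta$, \eqref{eq-bound} holds for all $t\ge T$ simultaneously.
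\end{theorem}
\begin{proof}
Let $\rho=\delta\rho_1/8$. Since $1/\delta\le M$, we have $\rho\gtrsim1$. By Theorem~\ref{th-pot}, Lemma~\ref{lem-descent} applies whenever $\Phi(E_t)\le M$ and $\dist(E_t,\cS)\ge\rho$. We concatenate its blocks until one of these two conditions fails, at time $t_0$. Optional stopping gives
\[
\Ex\big[\Phi(E_{t_0})+\eta^2t_0/K_0\big]\le\Phi(E_0).
\]
For $K\ge K_0M$, each of the events $\Phi(E_{t_0})>M$ and $t_0>T$ therefore has probability at most $\delta/8$.

We condition on the past at time $t_0$, outside these events. For a suitable $S\in\cS$, we have $Q_{t_0}\le144\rho^4\le\delta\rho_1^4/8$. Let $t_1$ be the first time after $t_0$ with $\|z_{t_1}\|>\rho_1$. Summing \eqref{eq-local} up to $\min\{t,t_1\}$ shows that $t_1\le t$ has probability at most $\delta/8+O(\eta^3\bar v^4t)$. Iterating \eqref{eq-local} gives
\[
\Ex[Q_t;\,t_1>t]\le\exp(-\eta(t-T)/\Lambda)+O(\eta^2\bar v^4).
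\]
Markov's inequality at level $\delta/8$ and Lemma~\ref{lem-local} prove \eqref{eq-bound}.

If $\bar v=0$, then $(1-\eta/\Lambda)^{-(t-t_0)}Q_t$ is a supermartingale until it exceeds $\rho_1^4$. The probability that it ever does so is at most $\delta/8$, which proves the last claim.
\end{proof}

A gain bound as in Theorem~\ref{th-semi} always exists. Indeed, $\Phi(E)\le M$ bounds $\|E\|$ from above and $|\det E|$ from below, so this sublevel set is compact. Hence, for noise-free outputs and small steps, backpropagation converges to the true weights with probability arbitrarily close to one. Its constant $\Lambda$ depends on $W$ and $M$, so we do not claim a logarithmic transient for backpropagation. With noise, the term $K\eta^3\bar v^4t$ at time $t=2T$ tends to zero with $\eta$.

\begin{corollary}\label{cor-ekf}
For the multiplicative EKF \eqref{eq-ekf}, define $M$, $K$, $\eta$ and $T$ as in Theorem~\ref{th-semi}, with $\Lambda=3$. Then, for each $t\ge T$, \eqref{eq-bound} holds with probability at least $1-\delta-(K\eta^3\bar v^4+\eta^4)t$.
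\end{corollary}
\begin{proof}
Under the feedback \eqref{eq-input}, the regressors $J_k$ are i.i.d.\ and do not depend on the estimate. We have
\[
\cR_s-\cF=\sum_{k<s}\eta(1-\eta)^{s-1-k}\big(J_k\langle J_k,\cdot\rangle-\cF\big).
\]
The brackets are independent and of size $O(\ell^2)$, and their means are $O(\eta^2)$ by \eqref{eq-gram}. The squared weights sum to at most $\eta$. By Hoeffding's inequality, applied to each entry, $\|\cR_s-\cF\|>\eta^{2/5}/4$ has probability at most $\eta^4$.

Let $s_0$ be the first time at which this happens. For $s<s_0$, we have $\|\cR_s^{-1}-\cF^{-1}\|\le\eta^{2/5}/2$ and $\|\cR_{s+1}^{-1}-\cR_s^{-1}\|\lesssim\eta\ell^2$, and $\cR_s$ is known before step $s$. Hence, the gain that equals $\cR_{s+1}^{-1}$ for $s<s_0$ and $\cF^{-1}$ afterwards satisfies \eqref{eq-gain} with $L=\cF^{-1}$. Theorem~\ref{th-semi} applies to this gain, which agrees with the EKF gain before time $t$ with probability at least $1-\eta^4t$.
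\end{proof}

\section{ILLUSTRATIVE EXAMPLES}\label{sec-ex}

We give two cases in which the mean update can be computed exactly. First, we return to Example~\ref{ex-stuck} and the wrong estimate $V=\I$. All entries of $E=W$ have modulus $1/2$, and \eqref{eq-phi} gives $\varphi(e_l)=15/16$ and $\omega_{jl}=5/4$. Hence,
\[
\Gamma(E)=\tfrac54EE^\top-\I=\tfrac14\I-\tfrac5{16}\mathbf 1\mathbf 1^\top\ne0.
\]
The estimate that traps the design of Example~\ref{ex-stuck} is not an equilibrium under Laplace feedback.

Second, wrong equilibria of the mean update do exist. For $n=2$ and
\[
E=\frac23\begin{bmatrix}1&1\\1&-1\end{bmatrix},
\]
we have $\varphi(e_l)=1$, $\omega_{jl}=9/8$ and $\Gamma(E)=0$, while $\Phi(E)=\log(9/8)>0$. Here $p=1/2$, $(H_l)_{ii}=3/8$ and $\alpha=19/18$. For the direction $D$ in the proof of Theorem~\ref{th-saddle}, \eqref{eq-second} becomes
\[
\Phi''[D]=\tfrac38\alpha^2+\tfrac8{27}-\alpha=-\tfrac{295}{864}.
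\]
This is consistent with the upper bound $-1/180$ given by \eqref{eq-neg}.

\section{CONCLUSION}

We considered bias-free two-layer ReLU networks with unit output weights and a non-singular square weight matrix, and we generated their inputs by feedback from the current estimate. With Laplace pre-activations, the mean least-squares update descends a potential whose wrong critical points are all strict saddles. For noise-free outputs, the rescaled Gauss--Newton recursion therefore recovers the weights almost surely from every non-singular initial estimate. Its dependence on the condition number is exponentially better than that of any open-loop experiment. Backpropagation and a multiplicative EKF satisfy semi-global bounds that allow bounded i.i.d.\ noise. Biases, output weights of both signs, more hidden nodes than inputs, and deeper networks are not covered by our proofs and remain open.

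\begin{thebibliography}{99}

\bibitem{singhal} S. Singhal and L. Wu, ``Training multilayer perceptrons with the extended Kalman algorithm,'' in \emph{Proc. NIPS}, 1988.

\bibitem{bemporad} A. Bemporad, ``Recurrent neural network training with convex loss and regularization functions by extended Kalman filtering,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.

\bibitem{bonassi} F. Bonassi, J. Xie, M. Farina, and R. Scattolini, ``Towards lifelong learning of recurrent neural networks for control design,'' in \emph{Proc. ECC}, 2022.

\bibitem{ylm1} Y. Yang, V. G. Lopez, and M. A. M\"uller, ``Local observability of a class of feedforward neural networks,'' arXiv:2508.20544, 2025.

\bibitem{ylm2} Y. Yang, V. G. Lopez, and M. A. M\"uller, ``Local observability and moving horizon estimation-based training of feedforward neural networks,'' arXiv:2605.29013, 2026.

\bibitem{safran} I. Safran and O. Shamir, ``Spurious local minima are common in two-layer ReLU neural networks,'' in \emph{Proc. ICML}, 2018.

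\bibitem{liyuan} Y. Li and Y. Yuan, ``Convergence analysis of two-layer neural networks with ReLU activation,'' in \emph{Proc. NIPS}, 2017.

\bibitem{zhong} K. Zhong, Z. Song, P. Jain, P. L. Bartlett, and I. S. Dhillon, ``Recovery guarantees for one-hidden-layer neural networks,'' in \emph{Proc. ICML}, 2017.

\bibitem{akiyama1} S. Akiyama and T. Suzuki, ``On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting,'' arXiv:2106.06251, 2021.

\bibitem{akiyama2} S. Akiyama and T. Suzuki, ``Excess risk of two-layer ReLU neural networks in teacher-student settings and its superiority to kernel methods,'' arXiv:2205.14818, 2022.

\bibitem{twoneurons} B. Li, M. Li, D. Wu, and T. Wang, ``Gradient descent on two ReLU neurons: Global landscape and bifurcation dynamics,'' arXiv:2610.42118, 2026.

\bibitem{gelee} R. Ge, J. D. Lee, and T. Ma, ``Learning one-hidden-layer neural networks with landscape design,'' in \emph{Proc. ICLR}, 2018.

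\bibitem{milli} S. Milli, L. Schmidt, A. D. Dragan, and M. Hardt, ``Model reconstruction from model explanations,'' in \emph{Proc. FAT*}, 2019.

\bibitem{daniely} A. Daniely and E. Granot, ``An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network,'' arXiv:2105.09673, 2021.

\bibitem{chen} S. Chen, A. R. Klivans, and R. Meka, ``Efficiently learning any one hidden layer ReLU network from queries,'' arXiv:2111.04727, 2021.

\bibitem{salimans} T. Salimans and D. A. Knowles, ``Fixed-form variational posterior approximation through stochastic linear regression,'' \emph{Bayesian Analysis}, vol. 8, 2013.

\bibitem{vargrad} L. Richter, A. Boustati, N. N\"usken, F. J. R. Ruiz, and \"O. D. Akyildiz, ``VarGrad: A low-variance gradient estimator for variational inference,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{cardoso} J.-F. Cardoso and B. H. Laheld, ``Equivariant adaptive source separation,'' \emph{IEEE Trans. Signal Process.}, vol. 44, 1996.

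\bibitem{amari} S. Amari, T.-P. Chen, and A. Cichocki, ``Stability analysis of learning algorithms for blind source separation,'' \emph{Neural Networks}, vol. 10, 1997.

\bibitem{jin} D. Jin, ``Local maxima of the entrywise $\ell_4$ norm on the orthogonal group,'' arXiv:2607.12431, 2026.

\bibitem{gehuang} R. Ge, F. Huang, C. Jin, and Y. Yuan, ``Escaping from saddle points: Online stochastic gradient for tensor decomposition,'' in \emph{Proc. COLT}, 2015.

\bibitem{daneshmand} H. Daneshmand, J. Kohler, A. Lucchi, and T. Hofmann, ``Escaping saddles with stochastic gradients,'' in \emph{Proc. ICML}, 2018.

\bibitem{barrau} A. Barrau and S. Bonnabel, ``The invariant extended Kalman filter as a stable observer,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.

\end{thebibliography}
\end{document}
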